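# Universal Active Learning with a Known Marginal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study realizable active learning of a binary concept class when the learner knows the distribution of the unlabeled data. For learners that fix the size of their unlabeled sample in advance, Hanneke, Karbasi, Moran and Velegkas showed that an exponential universal rate is possible exactly when the class has no infinite star tree. We show that this fails with a known marginal, already in VC dimension three, and we give the classification that replaces it. There are still four optimal rates: arbitrarily fast, $e^{-n}$, $o(1/n)$, and arbitrarily slow. The boundary between the middle two is a new combinatorial structure, the *uncuttable core*. We also classify the minimax rates of learning with membership queries: the error for a VC class is exponentially small if the class is *cuttable*, and is $\Theta(1/n)$ otherwise.

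## 1 Introduction

An active learner sees unlabeled examples for free and pays only for the labels it requests. The hope is that its error falls exponentially in the number $n$ of labels, as it does for binary search over thresholds. Since unlabeled data are free, it is natural to let the learner know their distribution, the *marginal*. Using learners that depend on the marginal, Balcan, Hanneke and Vaughan (2010) showed that $o(1/\varepsilon)$ labels suffice to reach error $\varepsilon$ for each fixed target in a VC class. They asked when the improvement can be made exponential.

Hanneke, Karbasi, Moran and Velegkas (2024) answered this for learners that must declare in advance how many unlabeled examples they will use. Their theorem leaves open the case of a known marginal. We settle that case, and the answer is different.

**Universal Learning.** A universal rate must hold for every realizable distribution, with constants that may depend on the distribution (Bousquet et al., 2021). Hanneke et al. (2024) found four such rates for active learning, separated by the existence of infinite Littlestone, star and VCL trees. Hanneke et al. (2022) treated learners that may ask arbitrary binary questions. For passive learning, Bousquet et al. (2023) showed that the optimal lower bounds of order $1/n$ persist when the marginal is known. Sharma (2026) recently asked, in a geometric setting, whether a prescribed unlabeled budget and unlimited unlabeled data can give different universal rates. We exhibit such a difference, for another class.

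**Membership Queries.** When queries must come from the data, the star number decides whether the minimax rate is exponential (Hanneke and Yang, 2015). Wang and Dughmi (2026) show that this is no longer so when the learner may query any instance, and they pose the problem of finding the right complexity measure. Related measures include the extended teaching dimension for exact learning (Hegedüs, 1995), the splitting index (Dasgupta, 2005), and the inference dimension for comparison queries (Kane et al., 2017).

One notion resolves both problems. A class is *cuttable* if, for every finite set $S$, a bounded number of queries always determine half of the labels on $S$. The queries may lie outside $S$. An *uncuttable core* is a family of labelings of a countable set that remains uncuttable after any finitely many labels are fixed. Informally, with a known marginal:

- A class with no infinite Littlestone tree is learnable arbitrarily fast.
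- A class with such a tree but no uncuttable core has optimal rate $e^{-n}$.
- A class with an uncuttable core but no infinite VCL tree has optimal rate $o(1/n)$.
- A class with an infinite VCL tree requires arbitrarily slow rates.

Star trees fail for the following reason. A star is hard to label by querying its own points, and a hard marginal contains infinitely many stars with masses tending to zero. A learner that knows the marginal can search its pool for the points of much later stars. Their labels may allow a binary search on the current star.

A lower bound must therefore withstand every query in the support, including queries tailored to the hard set. Our main technical step, Lemma 4.2, does this. It shows that an uncuttable VC class has sets of $O(n)$ points that $n$ arbitrary queries cannot label. This rules out all intermediate rates.

The requirement that an obstruction survive every finite labeling of a fixed set of instances is a form of *indifference*. This property was introduced by Bousquet et al. (2023), and Hanneke and Wang (2026) use it to characterize universal transductive online learning. Section 3 shows that an indifferent star tree is not enough here.

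**Organization of the paper.** Section 2 contains the definitions and theorems, and Section 3 gives two examples. Section 4 treats membership queries, and Section 5 treats the known marginal. The three longer proofs appear in full in the appendices.

## 2 Preliminaries and Main Results

**Model Setting.** The instance space $\mathcal X$ is Polish. The nonempty class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ is measurable in the sense of Bousquet et al. (2021): it equals $\{h(\theta,\cdot):\theta\in\Theta\}$ for a Polish space $\Theta$ and a Borel map $h$. A marginal $\mu$ and a measurable target $f$ form a *realizable pair* if $\inf_{h\in\mathcal H}\mu(h\ne f)=0$.

**Definition 2.1 (Procedure).** An *$n$-query procedure on $Z\subseteq\mathcal X$* is a random complete binary tree of depth $n$, with points of $Z$ at its internal nodes and classifiers at its leaves. On target $f$, it follows the path given by the labels of $f$ and outputs the classifier $\hat h$ at the leaf. For a class $V$ on $Z$, let
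$$\mathcal E_V(n)=\sup_{\nu}\ \inf_{A}\ \sup_{f\in V}\ \mathbb E\,\nu(\hat h\neq f),$$
where $\nu$ ranges over distributions on $Z$, and $A$ over $n$-query procedures on $Z$.

We use this quantity when $Z$ is countable and when $(Z,V)=(\mathcal X,\mathcal H)$. In the second case it is the minimax error with $n$ membership queries.

**Definition 2.2 (Learner).** A *learner with a known marginal* specifies an $n$-query procedure for each $\mu$ and $n$. The procedure is a measurable function of an i.i.d. pool $X_1,X_2,\ldots\sim\mu$ and of private randomness, and it queries only pool points. Its dependence on $\mu$ is unrestricted. We write $\mathrm{err}_n(\mu,f)=\mathbb E\,\mu(\hat h\ne f)$.

A *finite-sample learner* is not given $\mu$. It reads the pool one point at a time, and decides from what it has seen when to query and when to stop. It must stop almost surely on every realizable pair. This includes the learners of Hanneke et al. (2024).

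**Definition 2.3 (Rates).** A *rate* is a positive nonincreasing function $R(n)\to0$. The class is *learnable at rate $R$* if some learner satisfies $\mathrm{err}_n(\mu,f)\le CR(\lceil cn\rceil)$ for every realizable pair, with $C,c>0$ depending on the pair. We call $R$ a *lower bound* if every learner has a realizable pair with $\mathrm{err}_n(\mu,f)\ge R(n)$ infinitely often. The optimal rate is:

- *arbitrarily fast* if the class is learnable at every rate;
- $e^{-n}$ if it is learnable at rate $e^{-n}$ and some exponential rate is a lower bound;
- $o(1/n)$ if some learner has error $o(1/n)$ on every realizable pair, and every rate $R=o(1/n)$ is a lower bound;
- *arbitrarily slow* if every rate is a lower bound.

**Definition 2.4 (Trees).** Consider an infinite rooted tree in which each node carries a tuple of distinct instances, and the edges to its children carry labelings of that tuple. The class *has* this tree if every finite path from the root is consistent with some concept.

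- In a *Littlestone tree*, each node carries one instance, and both labels occur.
- In a *VCL tree*, a node at depth $k\ge0$ carries $k+1$ instances, and all $2^{k+1}$ labelings occur.
- In a *star tree*, a node at depth $k$ carries $k+1$ instances and a center labeling. Its $i$-th edge carries the center with the $i$-th label flipped.

**Definition 2.5 (Cuttable class).** Let $V\subseteq\{0,1\}^Z$. A finite set $T\subseteq Z$ partitions $V$ into nonempty *$T$-cells* according to the labels on $T$. A *cell* is a $T$-cell for some finite $T$. Let $\mathrm{DIS}(U)$ be the set of points at which two members of $U$ disagree. We say that $T$ *cuts* a finite set $S\subseteq Z$ if
$$|S\cap \mathrm{DIS}(U)|\le |S|/2\qquad\text{for every $T$-cell }U.$$
The class $V$ is *$N$-cuttable* if every finite $S\subseteq Z$ is cut by some $T\subseteq Z$ with $|T|\le N$. It is *cuttable* if this holds for some $N\geq 1$.

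Every subclass of an $N$-cuttable class is $N$-cuttable. The name refers to cuttings of hyperplane arrangements (Chazelle and Friedman, 1990).

For countable $Z\subseteq\mathcal X$, let $\mathcal H_Z$ be the closure of $\mathcal H|_Z$ in the compact space $\{0,1\}^Z$. Each member of $\mathcal H_Z$ is realizable under every marginal on $Z$. The cells of a set $K\subseteq\mathcal H_Z$ form a countable base for its topology.

**Definition 2.6 (Uncuttable core).** An *uncuttable core* of $\mathcal H$ is a nonempty closed set $K\subseteq\mathcal H_Z$, for some countable $Z$, such that no cell of $K$ is cuttable as a class on $Z$.

We can now state the results.

**Theorem 2.7.** *With a known marginal, exactly one of the following holds.*

1. *$\mathcal H$ has no infinite Littlestone tree, and its optimal rate is arbitrarily fast.*
2. *$\mathcal H$ has an infinite Littlestone tree but no uncuttable core, and its optimal rate is $e^{-n}$.*
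3. *$\mathcal H$ has an uncuttable core but no infinite VCL tree, and its optimal rate is $o(1/n)$.*
4. *$\mathcal H$ has an infinite VCL tree, and its optimal rate is arbitrarily slow.*

**Theorem 2.8.** *There is a class of VC dimension at most $3$, on a countable domain, that is learnable at rate $e^{-n}$ with a known marginal, while every rate $R=o(1/n)$ is a lower bound for finite-sample learners.*

**Theorem 2.9.** *For an infinite class $\mathcal H$, the minimax error with $n$ membership queries is*
$$\mathcal E_{\mathcal H}(n)=\begin{cases}2^{-\Theta(n)}&\text{if $\mathcal H$ is cuttable,}\\ \Theta(1/n)&\text{if $\mathcal H$ has finite VC dimension and is not cuttable,}\\ \Theta(1)&\text{if $\mathcal H$ has infinite VC dimension.}\end{cases}$$
*The implied constants depend on $\mathcal H$.*

We use three published facts.

**(F1)** Let a family of sets have VC dimension at most $d$, where $d\ge1$, and draw $M\geq2$ independent points from a distribution $q$. The supremum of $q(B)$, over the members $B$ that miss all the points, has expectation $O(d\log M/M)$. Also, the sets $\{g\ne g'\}$, for $g,g'$ in a class of VC dimension $d$, have VC dimension $O(d)$ (Haussler and Welzl, 1987; Blumer et al., 1989). The usual measurability conditions hold in all our applications.

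**(F2)** A class of finite VC dimension has finite dual VC dimension (Assouad, 1983). If the latter is at most $D$, then by Sauer's lemma, for any members $g_1,\dots,g_M$, the vector $(g_1(z),\dots,g_M(z))$ takes at most $(M+1)^D$ values as $z$ varies.

**(F3)** If $\mathcal H$ has no infinite Littlestone tree, it is actively learnable at every rate. If it has no infinite VCL tree, some active learner has error $o(1/n)$ on every realizable pair. These learners do not need the marginal (Hanneke et al., 2024).

## 3 Examples

The two classes below have the same infinite star tree but different rates.

Let $\mathcal T$ be the ordered rooted tree in which each node at depth $k$ has $k+1$ children. Let $\mathcal X$ be its set of non-root nodes. Order the nodes at each depth from left to right. An infinite branch $b$ is *right of* a node $u$ if its node at the depth of $u$ comes after $u$.

**Example 3.1 (An uncuttable core in VC dimension one).** For each infinite branch $b$, let $g_b(x)=1$ if and only if $b$ passes through $x$.

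This class is closed and has VC dimension one. Attaching to each node the tuple of its children, with the all-zero center, gives an infinite star tree.

Fix a cell and an integer $N$. The cell contains all $g_b$ with $b$ passing through some node $u$, and we may take $u$ to have $k>2N+2$ children. Choose one branch through each child. Every instance either has the same label under these $k$ concepts or is labeled $1$ by exactly one of them. So any $N$ instances leave at least $k-N$ of these concepts in a common cell, and they disagree on more than half of the children of $u$. The class is therefore an uncuttable core.

**Example 3.2 (An infinite star tree, but no uncuttable core).** Let $h_b(x)=1$ if and only if $b$ passes through $x$ or $b$ is right of the parent of $x$. Let $\mathcal H=\{h_b\}$.

The star tree of Example 3.1 is also a star tree for $\mathcal H$. We use two observations.

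(i) As $b$ moves from left to right, $h_b(x)$ changes at most three times. So $m$ points have at most $3m+1$ labelings, and the VC dimension is at most $3$.

(ii) All branches through a node $v$ give the same label to any $x$ that is not a proper descendant of $v$. In particular, the star tree is indifferent in the sense of Bousquet et al. (2023).

Fix $Z\subseteq\mathcal X$. The map $b\mapsto h_b|_Z$ is continuous on the compact space of branches, so its image is $\mathcal H_Z$. Let $B$ be the closed set of branches all of whose nodes have a proper descendant in $Z$. By (ii), the branches outside $B$ give only countably many functions on $Z$. We claim that the closed class $V=\{h_b|_Z:b\in B\}$ is $15$-cuttable.

Let $S\subseteq Z$ be finite and nonempty, with maximum depth $k$. List the depth-$k$ nodes of the branches in $B$ from left to right as $v_1,\dots,v_r$. A branch through $v_j$ has *index* $j$, and its labels on $S$ depend only on $j$. Choose a proper descendant $z_j\in Z$ of each $v_j$. Branches of index below $j$ label $z_j$ with $0$, and branches of index above $j$ label it with $1$.

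Let $w_j$ count the points of $S$ labeled differently by indices $j$ and $j+1$. By (i), $\sum_jw_j\le3|S|$. Scan $j=1,\dots,r-1$, and mark $j$ whenever the weight accumulated since the last mark, including $w_j$, exceeds $|S|/2$. There are at most five marks, and each marked $j$ has $w_j>0$.

For each marked $j$, put three points into $T$: the points $z_j$ and $z_{j+1}$, and a point of $S$ that separates index $j$ from index $j+1$. These separate any two branches with indices $a\le j<a'$. The first does so if $a<j$, the second if $a'>j+1$, and the third otherwise. Hence the indices in a $T$-cell span only unmarked steps, of total weight at most $|S|/2$. So $T$ cuts $S$, which proves the claim.

Thus $\mathcal H_Z$ is a countable union of closed cuttable classes, namely $V$ and singletons. By the Baire category theorem, every nonempty closed $K\subseteq\mathcal H_Z$ has a cell inside one of them. So $\mathcal H$ has no uncuttable core.

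## 4 Membership Query Setting

### 4.1 Lower Bounds

The first bound is a standard counting argument, as in Kulkarni, Mitter and Tsitsiklis (1993).

**Lemma 4.1.** *If $V$ has infinite VC dimension, then $\mathcal E_V(n)\ge1/8$ for all $n\geq1$.*

*Proof.* Let $\nu$ be uniform on $16n$ shattered points, and choose a random target whose labeling of them is uniform. By Hoeffding's inequality, a fixed classifier has error at most $1/4$ with probability at most $e^{-2n}$. A tree has $2^n$ leaves, and $2^ne^{-2n}\le1/2$. So the expected error is at least $1/8$. ∎

**Lemma 4.2.** *Suppose $V$ has finite VC dimension and is not cuttable. Let $D\ge1$ bound its dual VC dimension. Then $\mathcal E_V(n)\ge 1/(32Dn)$ for all $n\geq1$.*

The idea is as follows. Suppose every tuple of $8Dn$ points from a hard-to-cut set has its own accurate procedure. We average the queries of all these procedures into one distribution. Since the set is hard to cut, some target has many alternatives that this distribution can hardly distinguish from it. By (F2), for a random tuple, every query that detects a tiny fraction of all the alternatives detects at most $D$ of those belonging to the tuple. So $n$ queries miss most of them. Appendix A gives the proof.

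### 4.2 Upper Bound

The upper bound repeatedly halves the set of undetermined points, as in Kane et al. (2017).

**Lemma 4.3.** *Let $V$ be an $N$-cuttable class on $Z$. Then $V$ has VC dimension at most $2N$. Moreover, suppose that on every finite subset of $Z$ the target $f$ agrees with some member of $V$. Given $S\subseteq Z$ with $|S|<2^k$, one can use $Nk$ queries in $Z$ to find a member of $V$ that agrees with $f$ on $S$.*

*Proof.* Suppose $m$ points are shattered and are cut by $T$, with $|T|\le N$. Some $T$-cell realizes at least $2^{m-N}$ labelings of these points, so it disagrees on at least $m-N$ of them. Hence $m-N\le m/2$.

For the second claim, put $S_0=S$. In round $j=1,\dots,k$, query a set $T_j$ of at most $N$ points that cuts $S_{j-1}$. Let $W_j$ consist of the members of $V$ consistent with all answers so far, and put $S_j=S_{j-1}\cap\mathrm{DIS}(W_j)$.

Since $W_j$ lies in one $T_j$-cell, $|S_j|\le|S_{j-1}|/2$. So $S_k$ is empty, and all members of $W_k$ agree on $S$. Some member of $V$ agrees with $f$ on $S\cup T_1\cup\dots\cup T_k$, and it belongs to $W_k$. Any member of $W_k$ can therefore be returned. ∎

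*Proof of Theorem 2.9.* Lemma 4.1 gives the third case. In the second case, Lemma 4.2 gives the lower bound. The one-inclusion graph predictor on $n$ i.i.d. examples has error $O(\mathrm{VC}(\mathcal H)/n)$ (Haussler, Littlestone and Warmuth, 1994), which matches it.

Now let $\mathcal H$ be $N$-cuttable, and put $k=\lfloor n/N\rfloor$. By (F1), for each $\nu$ there is a set $S$ of fewer than $2^k$ points such that concepts agreeing on $S$ are within distance $O(Nk2^{-k})$ under $\nu$. Lemma 4.3 gives the upper bound.

For the lower bound, take $2^{n+1}$ distinct concepts and a point of disagreement for each pair. Under the uniform distribution on these points, the concepts are at least $4^{-n-1}$ apart. Each of the $2^n$ leaves of a tree is at distance less than $4^{-n-1}/2$ from at most one of them. So the average error is at least $4^{-n-2}$. ∎

**Remark 4.4.** These upper bounds use the marginal only through an unlabeled sample, since $S$ can be drawn at random.

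## 5 Known Marginal Setting

### 5.1 Lower Bounds

We first turn hardness in every cell into a single hard marginal.

**Lemma 5.1.** *Let $K\subseteq\mathcal H_Z$ be nonempty and closed, and let $R$ be a rate. If $\mathcal E_U(n)/R(n)\to\infty$ for every cell $U$ of $K$, then $R$ is a lower bound with a known marginal.*

*Proof.* List the cells as $U_1,U_2,\dots$, with each appearing infinitely often. Choose $n_1<n_2<\cdots$ with $\mathcal E_{U_j}(n_j)>2^jR(n_j)$, and let $\nu_j$ be a distribution witnessing this inequality. Put $\mu=\sum_j2^{-j}\nu_j$.

Fix a learner. Under $\mu$ it is a procedure on $Z$, with the pool as part of its randomness. So for each $j$, some $f\in U_j$ has $\mathrm{err}_{n_j}(\mu,f)>R(n_j)$.

For fixed $n$, the map $f\mapsto\mathrm{err}_n(\mu,f)$ is continuous on $K$. Indeed, suppose $f_k\to f$ pointwise. Then $\mu(f_k\ne f)\to0$, and in each realization of the tree, $f_k$ eventually reaches the same leaf as $f$. Bounded convergence gives the claim.

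It follows that each set
$$O_J=\{f\in K:\ \mathrm{err}_{n_j}(\mu,f)>R(n_j)\text{ for some }j\ge J\}$$
is open and dense in $K$. By the Baire category theorem, some $f$ belongs to all of them. ∎

**Lemma 5.2.** *If $\mathcal H$ has an uncuttable core, then every rate $R=o(1/n)$ is a lower bound. If $\mathcal H$ has an infinite VCL tree, then every rate is a lower bound.*

*Proof.* By Lemmas 4.1 and 4.2, each cell $U$ of an uncuttable core has $\mathcal E_U(n)\ge c_U/n$ for some $c_U>0$. Lemma 5.1 gives the first claim.

For the second, let $Z$ be the set of instances in the tree. Consider the closed subsets of $\mathcal H_Z$ that realize every finite path. By compactness, the intersection of a chain of such sets is again such a set. So Zorn's lemma gives a minimal one, $K$.

Let $U$ be a cell of $K$. The set $K\setminus U$ is closed and smaller than $K$, so it fails to realize the path to some node $v$. Every finite path through $v$ is therefore realized within $U$. Hence $U$ has infinite VC dimension, and Lemmas 4.1 and 5.1 apply. ∎

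The next bound, like the second claim above, has a counterpart in Hanneke et al. (2022). We include a proof with an explicit fixed marginal.

**Lemma 5.3.** *If $\mathcal H$ has an infinite Littlestone tree, then $16^{-n}/2$ is a lower bound.*

*Proof.* Let $Z$ consist of the instances $x_u$ of the tree, indexed by binary strings $u$. Put $\mu=\frac12\sum_u4^{-|u|}\delta_{x_u}$. By compactness, each branch $b$ is followed by some $f_b\in\mathcal H_Z$. If $b$ and $b'$ differ in their first $2n$ bits, then $\mu(f_b\ne f_{b'})\ge2\cdot16^{-n}$.

Fix a learner, and call $b$ *$n$-easy* if $\mathrm{err}_n(\mu,f_b)<16^{-n}/2$. For such $b$, with probability above $1/2$, some leaf is at distance less than $16^{-n}$ from $f_b$. One leaf cannot be this close to targets with two different prefixes of length $2n$. So the $n$-easy branches have at most $2^{n+1}$ such prefixes, and lie in a set of fair-coin measure at most $2^{1-n}$. By the Borel–Cantelli lemma, some branch is $n$-easy for only finitely many $n$. ∎

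### 5.2 Exponential Upper Bound

Fix $\mu$. Let $F$ be the space of realizable targets, modulo null sets, with the metric $d(f,g)=\mu(f\ne g)$. It is separable.

Call a countable class $V$ of Borel classifiers *$N$-good* if its restriction to the pool $\{X_1,X_2,\dots\}$ is almost surely $N$-cuttable. Call it *good* if it is $N$-good for some $N$. The event in this definition is measurable because $V$ is countable. It is invariant under finite permutations of the pool, so by the Hewitt–Savage law it has probability $0$ or $1$.

Consider the countably many sets $\{x:g_1(x)=y_1,\dots,g_k(x)=y_k\}$ with $g_i\in V$. Let $\mathcal X_V$ be what remains of $\mathcal X$ after deleting those that are $\mu$-null. The pool almost surely meets all the others. Therefore:

**(∗)** If a finite subclass of $V$ shatters $k$ points of $\mathcal X_V$, then it almost surely shatters $k$ points of the pool.

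In particular, by Lemma 4.3, an $N$-good class has VC dimension at most $2N$ on the full-measure set $\mathcal X_V$.

**Lemma 5.4.** *If $\mathcal H$ has no uncuttable core, then for every $\mu$ there are good classes $V_1,V_2,\dots$ whose $d$-closures cover $F$.*

This is a Cantor–Bendixson argument. The difficulty is that cores live on countable sets, while $\mu$ may have no atoms. We bridge this by covering a metric ball with finitely many cells determined by random points. Appendix B gives the proof.

Balcan et al. (2010) also obtain fast rates from countable decompositions. Here a consistency test suffices to select a piece. Let $V_i$ be $N_i$-good.

**Algorithm 1** (budget $n$).

1. Split the pool into two independent pools by the parity of the index.
2. Query the first $\lfloor n/2\rfloor$ points of the first pool. Let $\hat\imath$ be the least $i$ such that some member of $V_i$ fits the answers.
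3. Put $k=\lfloor n/(2N_{\hat\imath})\rfloor$, and let $S$ consist of the first $2^k-1$ points of the second pool.
4. Run the procedure of Lemma 4.3 for $V_{\hat\imath}$ and $S$, with queries in the second pool. Output the member of $V_{\hat\imath}$ that it finds.

Each choice is the first admissible one in a fixed enumeration, so the algorithm is measurable. If there is no admissible choice, it outputs the zero function.

**Lemma 5.5.** *If $\mathcal H$ has no uncuttable core, Algorithm 1 learns it at rate $e^{-n}$.*

*Proof.* Fix $f\in F$. Say that $V_i$ *fits* $f$ if, for every $t$, almost surely some member of $V_i$ agrees with $f$ on $t$ i.i.d. points. A fixed $g$ fails to agree with probability at most $t\,d(f,g)$. So $V_i$ fits $f$ whenever its closure contains $f$. Let $i^*$ be the least index that fits $f$.

For each $i<i^*$, there are $t_i$ and $\delta_i>0$ such that $t_i$ labeled points rule out all of $V_i$ with probability $\delta_i$. Splitting the sample of step 2 into blocks gives
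$$\mathbb P(\hat\imath\ne i^*)\le\sum_{i<i^*}(1-\delta_i)^{\lfloor n/(2t_i)\rfloor}.$$

On the event $\hat\imath=i^*$, Lemma 4.3 applies almost surely, so the output agrees with $f$ on $S$. The sets $\{g\ne f\}$, for $g\in V_{i^*}$, have VC dimension at most $2N_{i^*}$ on $\mathcal X_{V_{i^*}}$. By (F1), this event contributes $O(N_{i^*}k2^{-k})$ to the expected error, once $k=\lfloor n/(2N_{i^*})\rfloor\geq2$. Both contributions are exponentially small in $n$. ∎

*Proof of Theorem 2.7.* Case 1 follows from (F3). Case 2 follows from Lemmas 5.3 and 5.5. Case 3 follows from (F3) and Lemma 5.2, and case 4 from Lemma 5.2. The four hypotheses cover every class, and their conclusions are mutually exclusive. ∎

### 5.3 Separation from an Unknown Marginal

The next lemma extends the star-tree lower bound of Hanneke et al. (2024) to learners that choose the size of their unlabeled sample adaptively. It is proved in Appendix C.

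**Lemma 5.6.** *If $\mathcal H$ has an infinite star tree, then every rate $R=o(1/n)$ is a lower bound for finite-sample learners.*

*Proof of Theorem 2.8.* Apply Lemmas 5.5 and 5.6 to Example 3.2. ∎

## 6 Conclusion and Future Directions

We have classified the universal rates of realizable active learning with a known marginal. Knowledge of the marginal can turn an $o(1/n)$ rate into an exponential one, and uncuttable cores determine exactly when an exponential rate is impossible. Cuttability also determines the minimax rate with membership queries. Two questions remain.

- Algorithm 1 may depend on $\mu$ in a complicated way. Can it always be replaced by a single measurable function of the infinite pool?
- What happens with infinitely many labels? One query can then reveal unbounded information, so the counting in Section 4 no longer applies.

## Appendix A. Proof of Lemma 4.2

Put $m=8Dn$. We find a tuple $\mathbf x\in Z^m$ such that, for every $n$-query procedure, there are $f\in V$ and $i\le m$ with $\mathbb P(\hat h(x_i)\ne f(x_i))>1/4$. Taking $\nu=\frac1m\sum_i\delta_{x_i}$ then proves the lemma.

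**Constants.** Choose $L\geq1$ so large that $M=L+D+1$ satisfies
$$\binom m{D+1}\cdot\frac{4(M+1)^D}{\binom M{D+1}}\le\frac18.\tag{1}$$
Put $\eta=1/(2L)$ and $\varepsilon=\eta2^{-n}/64$.

By (F1), there is an $N$ with the following property. For every distribution $q$ on $Z$, there is a set $T$ of at most $N$ points such that any $g,g'\in V$ agreeing on $T$ satisfy $q(g\ne g')\le\varepsilon$.

Since $V$ is not $N$-cuttable, some finite nonempty $S\subseteq Z$ is not cut by any set of at most $N$ points. Let $p$ be uniform on $S$.

**Averaging the procedures.** Suppose that no $\mathbf x\in S^m$ has the required property. Then each $\mathbf x\in S^m$ has a procedure $A_{\mathbf x}$ that errs at each $x_i$ with probability at most $1/4$, for every target in $V$.

Draw $\mathbf x\sim p^m$, draw the tree $A_{\mathbf x}$, and choose one of its $2^n-1$ internal nodes uniformly. Let $q$ be the law of the point at that node, and let $T$ be the set associated with $q$ above.

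Since $T$ does not cut $S$, some $T$-cell $U$ has $p(S')>1/2$, where $S'=S\cap\mathrm{DIS}(U)$. Fix $f\in U$. For $x\in S'$, choose $g_x\in U$ with $g_x(x)\ne f(x)$. For $x\in S\setminus S'$, put $g_x=f$. For each $z\in Z$, define
$$B_z=\{x\in S:g_x(z)\ne f(z)\}.$$
Call $z$ *light* if $p(B_z)\le\eta$, and *heavy* otherwise. We have
$$\mathbb E_{z\sim q}\,p(B_z)=\mathbb E_{x\sim p}\,q(g_x\ne f)\le\varepsilon.$$
So the heavy points have $q$-measure at most $2^{-n}/64$. The objects $f$, $g_x$ and $B_z$ are now fixed and do not depend on any particular tuple.

**Choosing the tuple.** We claim that some $\mathbf x\in S^m$ has the following three properties.

- (a) The tree $A_{\mathbf x}$ contains a heavy point with probability at most $1/8$.
- (b) For every light $z$, at most $D$ indices $i$ satisfy $x_i\in B_z$.
- (c) At least $m/2$ indices $i$ satisfy $x_i\in S'$.

Draw $\mathbf x\sim p^m$. By the definition of $q$, the expected number of heavy nodes in $A_{\mathbf x}$ is at most $1/64$. By Markov's inequality, (a) fails with probability at most $1/8$. Since $p(S')>1/2$, (c) fails with probability at most $1/2$.

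For (b), we use double sampling. Draw $y_1,\dots,y_M$ independently from $p$. Let $\pi$ be the probability that $y_1,\dots,y_{D+1}\in B_z$ for some light $z$. Given these points and such a $z$, the other $L$ points all miss $B_z$ with probability at least $1-L\eta=1/2$. So with probability at least $\pi/2$, the set $\{1,\dots,D+1\}$ belongs to the family
$$\mathcal I=\big\{\{i\le M:y_i\in B_z\}:z\in Z\big\}.$$

The member of $\mathcal I$ given by $z$ is determined by $f(z)$ and $(g_{y_1}(z),\dots,g_{y_M}(z))$. Hence $|\mathcal I|\le2(M+1)^D$ by (F2). By symmetry, all sets of $D+1$ indices are equally likely to belong to $\mathcal I$. Therefore
$$\frac\pi2\le\frac{2(M+1)^D}{\binom M{D+1}}.$$
By a union bound and (1), property (b) fails with probability at most $1/8$. The three failure probabilities sum to less than $1$, which proves the claim.

**The contradiction.** Fix such an $\mathbf x$, and put $I=\{i:x_i\in S'\}$. By (c), $|I|\ge4Dn$. By (a), with probability at least $7/8$ all $n$ queries on the path of $f$ are light. By (b), they then separate $g_{x_i}$ from $f$ for at most $Dn\le|I|/4$ indices.

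Averaging over $I$, there is an $i\in I$ such that $f$ and $g_{x_i}$ reach the same leaf with probability at least $\frac78\cdot\frac34>\frac12$. The classifier at a common leaf is wrong at $x_i$ for one of these two targets. So their two error probabilities at $x_i$ sum to more than $1/2$. This contradicts the choice of $A_{\mathbf x}$. ∎

## Appendix B. Proof of Lemma 5.4

Call a subset of $F$ *covered* if it lies in the union of the closures of countably many good classes. Let $K$ be the set of points of $F$ that have no covered neighborhood. By separability, $F\setminus K$ is covered. It remains to show that $K$ is empty.

Suppose it is not. We will find $g\in K$ and $r>0$ such that $\{f\in K:d(f,g)<r\}$ is covered. Since $F\setminus K$ is also covered, $g$ then has a covered neighborhood, which is a contradiction.

**Many random cells are good.** Fix Borel representatives for a countable dense subset $K_0$ of $K$, and let $Z$ be the set of pool points. Each member of $K_0$ is a $d$-limit of concepts. As in the proof of Lemma 5.5, it almost surely agrees with some concept on each initial segment of the pool. So almost surely $K_0|_Z\subseteq\mathcal H_Z$.

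The closure of $K_0|_Z$ is not an uncuttable core, so it has a cuttable cell. This cell contains $g|_Z$ for some $g\in K_0$. For all large $t$, it then contains the restriction to $Z$ of $C_{(X_1,\dots,X_t)}$, where
$$C_{\mathbf z}=\{g'\in K_0:g'(z_i)=g(z_i)\text{ for all }i\le t\},\qquad \mathbf z\in\mathcal X^t.$$

There are countably many choices of $g$, of $t\ge1$, and of the cutting constant $N$. Fix one for which $C_{(X_1,\dots,X_t)}|_Z$ is $N$-cuttable with positive probability.

All members of this class agree on $X_1,\dots,X_t$, so these points can be removed from any cutting set. On the same event, the class is therefore $N$-cuttable on $\{X_i:i>t\}$, which is an independent pool. By Fubini's theorem and the zero–one law, the measurable set
$$E=\{\mathbf z\in\mathcal X^t:C_{\mathbf z}\text{ is $N$-good}\}$$
has measure $\beta=\mu^t(E)>0$.

**A small ball has finite VC dimension.** Put $r=\beta2^{-2N-2}/t$ and $B=\{g'\in K_0:d(g',g)<r\}$.

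Suppose that $B$ shatters $2N+1$ points of $\mathcal X_{K_0}$, using a subclass $G$ of size $2^{2N+1}$. The set of $\mathbf z$ with $G\not\subseteq C_{\mathbf z}$ has measure at most $|G|tr=\beta/2$. So $G\subseteq C_{\mathbf z}$ for some $\mathbf z\in E$. By (∗), this $N$-good class almost surely shatters $2N+1$ pool points, contradicting Lemma 4.3. Hence $B$ has VC dimension at most $2N$ on $\mathcal X_{K_0}$.

**Finitely many good cells cover the ball.** For $g'\in B$, let
$$W_{g'}=\{\mathbf z\in(\mathcal X_{K_0})^t:g'\in C_{\mathbf z}\}.$$
By Sauer's lemma, these sets have at most $(\ell t+1)^{2N}$ traces on any $\ell$ tuples. So they form a countable family of finite VC dimension. Each has measure at least $1-tr/\beta>1/2$ under $\mu^t(\cdot\mid E)$.

By (F1), there is a finite set $\{\mathbf z^1,\dots,\mathbf z^\ell\}\subseteq E$ that meets every $W_{g'}$. Equivalently,
$$B\subseteq C_{\mathbf z^1}\cup\dots\cup C_{\mathbf z^\ell}.$$
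Since $B$ is dense in $\{f\in K:d(f,g)<r\}$, the closures of these finitely many good classes cover that set. ∎

## Appendix C. Proof of Lemma 5.6

Identify a realizable pair with its distribution $P$ on labeled examples, and measure distances in total variation. Fix a finite-sample learner.

Suppose that, under $P$ and with budget $n$, it reads at most $L$ points with probability at least $1-\delta$. If $P'$ is realizable and within distance $\gamma$ of $P$, then coupling the first $L$ examples gives
$$\mathrm{err}_n(P')\ge\mathrm{err}_n(P)-\delta-(L+1)\gamma.$$
The learner stops almost surely, so $\delta$ can be made arbitrarily small. Hence a strict inequality $\mathrm{err}_n(P)>R(n)$ persists in a neighborhood of $P$.

We construct nodes $v_j$ along a branch of the star tree, distributions $P_j$ on the labeled points of the path to $v_j$, budgets $n_j$, and radii $\gamma_j$. Start with the child $v_0$ of the root, the point mass $P_0$ on its path, $n_0=0$, and $\gamma_0=1$.

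Given stage $j$, put $a=\gamma_j/2$ and choose $n=n_{j+1}>n_j$ with $R(n)<a/(8n)$. Choose a descendant $u$ of $v_j$ that carries at least $2n+1$ points, and let $x_1,\dots,x_{2n}$ be the first $2n$ of them. Their labels vary among the children of $u$, so none of these points occurs in $P_j$.

For $i\le2n+1$, let $Q^i$ be uniform on $x_1,\dots,x_{2n}$, labeled as on the $i$-th edge out of $u$. Put $P^i=(1-a)P_j+aQ^i$. These distributions are realizable and have the same marginal. For $i\le2n$, the labels of $P^i$ and $P^{2n+1}$ differ only at $x_i$.

Under $P^{2n+1}$, some $x_i$ is queried with probability at most $1/2$. When it is not queried, the runs under $P^i$ and $P^{2n+1}$ coincide. So one of these two distributions has expected error at least
$$\frac14\cdot\frac a{2n}>R(n).$$
Call it $P_{j+1}$, and let $v_{j+1}$ be the corresponding child of $u$. Choose $0<\gamma_{j+1}\le\gamma_j/2$ so that every realizable distribution within $\gamma_{j+1}$ of $P_{j+1}$ has error above $R(n_{j+1})$ at budget $n_{j+1}$.

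The distance from $P_j$ to $P_{j+1}$ is at most $\gamma_j/2$. So the sequence converges to a distribution $P$ that is within $\gamma_j$ of each $P_j$. Each $P_j$ has a concept of error zero, so $P$ is realizable. By the choice of the radii, $\mathrm{err}_{n_j}(P)>R(n_j)$ for all $j\ge1$. ∎
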